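# Shot-Noise Drift and Fisher-Gap Collapse in Quotient Quantum Natural Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a redundant circuit, quantum natural gradient (QNG) is stabilized by projecting each update away from the gauge directions. With a constant projector, $O(\log T)$ shots per step hold the parameters near a minimizer for $T$ steps. We prove that this guarantee extends to no other gauge projector. We assume a fixed finite circuit, a constant learning rate, an exact Fisher matrix $F$, and unbiased $N$-shot gradient noise that is isotropic at the minimum. If the projector is not constant, then for almost every starting minimizer and almost every stable loss Hessian, the parameters leave a small fixed neighborhood after $\Theta(N)$ steps. For undamped infidelity minimization, the drift is gradient *ascent* of the noise amplification $\operatorname{Tr}(F^+)^2$. In Pauli-rotation circuits whose regular minimizers accumulate at a Fisher singularity, it closes the Fisher gap in finite time from an open set of minimizers. For an explicit four-gate circuit started at a minimizer with condition number at most $4$, the worst-target mean infidelity rises to $\Omega(N^{-2/3-\kappa})$ for every $\kappa>0$. The Haar-averaged infidelity rises to $\Omega(N^{-1}\log N)$. Freezing one gate gives $O(N^{-1})$ for all targets, as does evaluating the projector at the proposed next point.

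## I. Introduction

Quantum natural gradient preconditions a gradient estimate with the quantum Fisher information matrix [2]. A redundant circuit makes this matrix singular. Chen [1] identified the Moore–Penrose step as the horizontal lift of a gradient on the parameter quotient and derived a finite-shot rule: remove the known gauge directions first, then invert or damp the remaining block.

The multistep guarantee for this rule assumes a fixed projector and a uniform Fisher gap [1, Theorem V.7 and Corollary D.4]. It gives exactly zero gauge displacement, with a shot count per step that is logarithmic in the number of steps. Chen notes that a moving projector still calls for gauge fixing. The size of the resulting drift, its direction, and its effect on the prepared state are not determined there.

One might expect the drift to be harmless, since gauge motion does not change the state. It does change the Fisher matrix, however, and that matrix sets the size of every later error. We show that, with $N$ shots per gradient component, undamped infidelity minimization moves along the set $Z$ of minimizers according to

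$$
\frac{dz}{d\tau}=\frac{\eta^2\sigma^2}{2(4-\eta)}\,\nabla_Z\operatorname{Tr}(F^+)^2,\qquad \tau=t/N. \tag{1}
$$

Here $\eta$ is the learning rate, $\sigma^2$ is the single-shot variance, and $t$ counts steps. The potential in (1) is proportional to the update variance computed in [1, Theorem V.1]. The optimizer therefore drifts toward the representatives at which it is noisiest.

### A. Contributions

All results use the noise model of Section II and take $N\to\infty$ for a fixed circuit.

1. **The fixed-projector hypothesis is necessary.** A circuit with a constant projector holds a stable minimizer for $e^{\Omega(N)}$ steps. Every other circuit holds it for only $\Theta(N)$ steps, for almost every starting point and stable Hessian (Theorem III.2). Damping does not alter this dichotomy.

2. **The Fisher gap can close during a run.** For undamped infidelity minimization with Pauli rotations, every minimizer with a sufficiently small gap flows to zero gap in finite time (Theorem IV.1). For suitable targets, this also happens at every depth from starting gaps proportional to the depth (Proposition IV.4).

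3. **The drift degrades the prepared state.** On a four-gate circuit, undamped projected QNG has worst-target infidelity $\Omega(N^{-2/3-\kappa})$ after $\Theta(N)$ steps. Two simple modifications retain the shot-noise rate $O(N^{-1})$ (Theorem IV.3).

### B. Related work and scope

Noise-induced motion along a manifold of minimizers goes back to Katzenberger [4]. It has been computed for stochastic gradient descent [5–7] and for adaptive methods with uniformly positive preconditioners [8]. Our averaging argument follows these works and uses the perturbed test function method [9]. Here the preconditioner has a moving kernel and becomes unbounded, so we need estimates that remain valid as the gap shrinks with $N$.

Noise near degenerate solutions is studied in [10, 11]. Menon, Stromme, and Vacher [12] analyze noise projected off the orbits of an isometric action. The Fisher spectrum is constant along the orbits of an isometric state-preserving action, so (1) is a different effect. The projected update is used again in [3], where the cumulative guarantee also assumes a fixed projector.

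In robotics, pseudoinverse control is known to drift around closed task paths, with integrability of the horizontal distribution as the criterion for repeatability [13, 14]. Our criterion is constancy of that distribution. Lemma III.1 is an analytic counterpart, allowing singular points, of rigidity results for metric foliations of flat manifolds [15]. Controlling a noise-induced drift through the evaluation point is an idea from Fixman's midpoint scheme [16].

We make no claim about scaling with the number of qubits, decreasing learning rates, or mixed states. The lower bound for general circuits concerns generic Hessians and need not hold for the infidelity on every circuit.

## II. Gauge drift of the projected update

A step that is horizontal at a noisy iterate is slightly vertical at the nearest minimizer. The mismatch is quadratic in the noise, so its mean has order $1/N$.

### A. Circuits, updates, and noise

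A *circuit* prepares a pure state $\rho(\theta)$, $\theta\in\mathbb R^p$, by a finite product of fixed unitaries and gates $e^{-i\theta_jG}$. The Hermitian generators are arbitrary, and parameters may be repeated. A *Pauli circuit* uses only parametrized gates $e^{-i\theta_jG/2}$ with $G^2=I$. The Fisher matrix is

$$F_{ij}=2\operatorname{Tr}(\partial_i\rho\,\partial_j\rho).$$

Let $d\ge1$ be its maximal rank, attained on an open set $\mathcal U$ of full measure. Write $f_1\ge\dots\ge f_d$ for the top eigenvalues, and call $f=f_d$ the *Fisher gap*. Let $P$ project orthogonally onto $\mathsf H_\theta=\operatorname{im}F(\theta)$, and put $Q=I-P$.

With damping $\gamma\ge0$ and $W=(F+\gamma P)^+$, we study

$$
\Delta_t=-\eta\,W(\theta_t)\,\widehat g_t,\qquad
\theta_{t+1}=\theta_t+P(\theta_t+\mu\Delta_t)\,\Delta_t,\qquad 0\le\mu\le1. \tag{2}
$$

The choice $\mu=0$ is the projected update of [1], supplied with the exact $F$ and $P$. The choice $\mu=1$ is a *look-ahead* projection. When the gauge directions are known analytically, it uses no extra shots.

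The loss $L$ is a smooth function of the state. A point $z_0\in\mathcal U$ is a *stable minimum* if $\nabla L(z_0)=0$ and the Hessian $K=\nabla^2L(z_0)$ satisfies

$$0\prec K\prec \frac{2}{\eta}(F+\gamma P)\quad\text{on }\mathsf H_{z_0}.$$

Every such $K$ is realized by a loss quadratic in $\rho$. Put $\rho_*=\rho(z_0)$. By the constant-rank theorem,

$$Z=\{z\in\mathcal U:\rho(z)=\rho_*\}$$

is a submanifold with tangent space $\ker F(z)$. Its points near $z_0$ are also stable minima.

For the infidelity $L=1-\operatorname{Tr}(\rho\rho_*)$, we always assume $0<\eta<4$. Then $K=F/2$, and all points of $Z$ are stable. Every run starts at an exact minimizer, $\theta_0=z_0$.

Write $\widehat g_t=\nabla L(\theta_t)+\xi_t$. Conditionally on the past, we assume

$$
\mathbb E\xi_t=0,\qquad
\Pr[|\xi_t|>x]\le C_0e^{-Nx^2/C_0},\qquad
\big\|N\,\mathbb E\xi_t\xi_t^{\mathsf T}-\sigma^2I\big\|\le C_0\|\rho(\theta_t)-\rho_*\|, \tag{3}
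$$

with fixed $\sigma,C_0>0$.

For the infidelity of a Pauli circuit without repeated parameters, a parameter-shift estimator [17] satisfies (3). Choose a uniform sign $\epsilon$ and test for the target at the point where $\theta_j$ is shifted by $\epsilon\pi/2$. Record $\epsilon/2$ on failure and $-\epsilon/2$ on success. The result has mean $\partial_jL$ and variance $\frac14-(\partial_jL)^2$. Averaging $N$ independent shots per component gives (3) with $\sigma=\frac12$.

### B. The drift law

At a stable minimum $z$, define $A=\eta WK$ and $M=I-A$ on $\mathsf H_z$. For $x,x'\in\mathsf H_z$, put

$$
b_z(x,x')=DP_z[x]\,x',\qquad
q_z(x)=-\sum_{k\ge0}b_z\big((I-\mu A)M^kx,\;AM^kx\big). \tag{4}
$$

Since $P\,DP\,P=0$, both take values in $\ker F(z)$. For an orthonormal basis $e_1,\dots,e_d$ of $\mathsf H_z$, define the vector field

$$
V(z)=\eta^2\sigma^2\sum_{i=1}^d\big[q_z(We_i)+\mu\,b_z(We_i,We_i)\big]. \tag{5}
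$$

**Theorem II.1.** Assume (3), and let $z(\tau)$ solve $\dot z=V(z)$ from a stable minimum $z_0$. For all sufficiently small $\tau>0$,

$$\max_{t\le\tau N}|\theta_t-z(t/N)|\longrightarrow0\quad\text{in probability}.$$

For the infidelity, this holds for every $\tau$ in the interval of existence, and

$$
V=(1-2\mu)\,\eta^2\sigma^2\,\nabla_Z\sum_{i=1}^d\varphi_\gamma(f_i),\qquad
\varphi_\gamma'(x)=-\frac1{x(x+\gamma)\,[4\gamma+(4-\eta)x]}. \tag{6}
$$

The proof is in Appendix A. We use the notation

$$\Phi=\operatorname{Tr}(F^+)^2,\qquad \nu=\frac{\eta^2\sigma^2}{2(4-\eta)}.$$

At $\gamma=0$, equation (6) reads $V=(1-2\mu)\nu\nabla_Z\Phi$, which gives (1). Lowering $\eta$ slows this flow without changing its trajectories. Look-ahead projection reverses it.

## III. The fixed-projector boundary

The projector $P$ is constant exactly when a linear change of parameters removes the redundancy, as when two adjacent copies of a gate are merged. This section shows that these are the only circuits free of drift. The first step is a rigidity property of finite circuits.

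**Lemma III.1.** Either $P$ is constant on $\mathcal U$, or almost every $z\in\mathcal U$ admits $x\in\mathsf H_z$ with $b_z(x,x)\ne0$.

*Proof.* The state is a finite sum of exponentials $e^{i\omega\cdot\theta}$ with matrix coefficients and real frequency vectors. The matrix

$$\mathcal N=\prod_{i=1}^d(f_iI-F)=f_1\cdots f_d\,Q$$

is a polynomial in the entries of $F$, as is $f_1\cdots f_d$. Hence $\mathcal N(\theta)=\sum_\omega\mathcal N_\omega e^{i\omega\cdot\theta}$ is also a finite sum. On $\mathcal U$, the projector $P$ is a quotient of functions analytic on $\mathbb R^p$. If the second alternative fails, analyticity therefore gives $DP_\theta[x]x=0$ for all $\theta\in\mathcal U$ and $x\in\mathsf H_\theta$.

Fix a ball $B\subset\mathcal U$ and consider the connected analytic manifold

$$\mathcal E=\{(\theta,x):\theta\in B,\ Q(\theta)x=0\}.$$

The identity $DP[x]x=0$ says that the vector field $(\dot\theta,\dot x)=(x,0)$ is tangent to $\mathcal E$. Thus, for $(\theta,x)\in\mathcal E$ and small $t$,

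$$
0=\mathcal N(\theta+tx)\,x=\sum_\omega e^{i\omega\cdot\theta}\,e^{it\,\omega\cdot x}\,\mathcal N_\omega x. \tag{7}
$$

Let $E$ be the span of the spaces $\mathsf H_\theta$ for $\theta\in B$. If $v\perp E$, then $D\rho[v]=0$ on $B$, so every frequency of $\rho$ is orthogonal to $v$. All frequencies of $\rho$, and hence of $\mathcal N$, lie in $E$.

For distinct frequencies $\omega,\omega'$, the analytic function $(\omega-\omega')\cdot x$ is consequently not identically zero on $\mathcal E$. On a dense subset of $\mathcal E$, the numbers $\omega\cdot x$ are pairwise distinct. There, (7) forces $\mathcal N_\omega x=0$ for every $\omega$. By continuity this holds throughout $\mathcal E$.

It follows that $\mathcal N(\theta')x=0$ for every $\theta'$. Hence $\mathsf H_\theta\subseteq\mathsf H_{\theta'}$ for all $\theta\in B$ and $\theta'\in\mathcal U$. Both spaces have dimension $d$, so $P$ is constant. ∎

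Let $T_R$ be the first step at which $|\theta_t-z_0|>R$.

**Theorem III.2.** Fix a circuit, $\eta>0$, $\gamma\ge0$, and $\mu=0$, and assume (3).

(a) Suppose $P$ is constant on $\mathcal U$. For every stable minimum and every sufficiently small $R>0$, there is $c>0$ such that
$$\Pr[T_R\le T]\le C_0Te^{-cN}\quad\text{for all }T,N.$$

(b) Suppose $P$ is not constant. For almost every $z_0\in\mathcal U$ and almost every stable Hessian $K$, every loss with a minimum at $z_0$ and Hessian $K$ satisfies
$$T_R/N\longrightarrow\tau_R\in(0,\infty)\quad\text{in probability}$$
for all sufficiently small $R>0$.

*Proof.* (a) The displacement $u=\theta-z_0$ stays in the fixed space $\mathsf H$ and obeys $u^+=Mu+O(|u|^2+|\xi|)$. The operator $A$ is self-adjoint for the inner product $F+\gamma P$, with spectrum in $(0,2)$. Thus $M$ is a strict contraction in the associated norm. A small ball for this norm is invariant as long as $|\xi_t|\le c'R$. Apply (3) and a union bound.

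(b) By Lemma III.1, almost every $z_0$ admits $x_1$ with $b(x_1,x_1)\ne0$. Complete $x_1$ to a basis $x_1,\dots,x_d$ of $\mathsf H_{z_0}$ that is orthogonal for $F+\gamma P$. Any choice $Ax_i=a_ix_i$ with $0<a_i<2$ comes from a stable Hessian.

Write $\eta^2\sigma^2W^2=\sum D_{ij}x_ix_j^{\mathsf T}$. The matrix $D$ is positive definite and independent of the $a_i$. Summing the series in (4) gives

$$
V(z_0)=-\sum_{i,j}\frac{a_j\,D_{ij}}{a_i+a_j-a_ia_j}\,b(x_i,x_j).
$$

Set $a_2=\dots=a_d$ and let this common value tend to zero. The limit is

$$-\frac{D_{11}}{2-a_1}\,b(x_1,x_1)+\text{a vector independent of }a_1.$$

So $V(z_0)$ is not identically zero as a function of $K$. It is rational in $K$, hence nonzero for almost every stable $K$. When $V(z_0)\ne0$, the distance $|z(\tau)-z_0|$ is strictly increasing for small $\tau$. Theorem II.1 then gives the limit of $T_R/N$. ∎

Holding the representative for $T$ steps thus takes $O(\log T)$ shots per step in case (a). In case (b), the asymptotic threshold is $N=T/\tau_R$.

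## IV. Collapse of the Fisher gap

Throughout this section, the loss is the infidelity and (3) is assumed. The drift then has a potential, which lets us follow it to small gaps. The longer proofs are in Appendix B.

### A. Attraction to singularities

For $\gamma=\mu=0$, let $\mathcal B\subseteq Z$ be the set of initial points whose trajectory under (1) satisfies $\inf_\tau f(z(\tau))=0$.

**Theorem IV.1.** Consider a Pauli circuit with $\gamma=\mu=0$.

(a) The set $\mathcal B$ is open in $Z$ and contains every point of $Z$ with sufficiently small gap. In particular, it is nonempty whenever the closure of $Z$ contains a point with $\operatorname{rank}F<d$.

(b) Every trajectory in $\mathcal B$ reaches zero gap in finite time.

(c) For each $z_0\in\mathcal B$ there is $C$ such that, for every $\kappa>0$,
$$\Pr\Big[\min_{t\le CN}f(\theta_t)\le N^{-1/5+\kappa}\Big]\longrightarrow1.$$

By Sard's theorem, targets with a singular fiber are exceptional. The next example shows that the drift also selects the worst representatives of regular targets.

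### B. A four-gate circuit

Let $R_x,R_z$ be the usual qubit rotations, and apply

$$
U(\theta)=R_x(\theta_4)R_z(\theta_3)R_x(\theta_2)R_z(\theta_1) \tag{8}
$$

to one half of a Bell pair. The orbit is the set of maximally entangled states, identified with $SO(3)$. Minimizing the infidelity compiles a single-qubit gate.

For a target rotation $O_*$, set

$$y=(O_*)_{xz}.$$

Under Haar measure, $y$ is uniform on $[-1,1]$. Abbreviate $s_j=\sin\theta_j$ and $c_j=\cos\theta_j$.

**Theorem IV.2.** For the circuit (8), $d=3$ and the top Fisher eigenvalues are $2$ and $1\pm|c_2c_3|$. Over a target with parameter $y$, the gap takes exactly the values in $[|y|,1]$. For every $\gamma\ge0$, the flow (6) behaves as follows.

(a) If $0<|y|<1$, $\mu<\frac12$, and $f(z_0)<1$, then $f(z(\tau))\to|y|$.

(b) If $0<|y|<1$, $\mu>\frac12$, and $f(z_0)>|y|$, then $f(z(\tau))\to1$.

(c) If $y=0$, $\mu<\frac12$, and $0<f(z_0)<1$, then the gap reaches zero in finite time.

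*Proof.* The Fisher matrix is the Gram matrix of the four rotation axes, each transported by the later gates. Up to a common rotation, these are

$$
\mathbf a_1=(s_2s_3,-s_2c_3,c_2),\quad
\mathbf a_2=(c_3,s_3,0),\quad
\mathbf a_3=(0,0,1),\quad
\mathbf a_4=(1,0,0).
$$

With the unit vectors $\mathbf n=\mathbf a_1\times\mathbf a_2$ and $\mathbf n'=\mathbf a_3\times\mathbf a_4$,

$$\sum_j\mathbf a_j\mathbf a_j^{\mathsf T}=2I-\mathbf n\mathbf n^{\mathsf T}-\mathbf n'\mathbf n'^{\mathsf T},\qquad \mathbf n\cdot\mathbf n'=c_2c_3.$$

This gives the spectrum.

On the target fiber, $y=\mathbf a_1\cdot\mathbf a_4=s_2s_3$. Conversely, two rotations with the same $xz$ entry differ by an $x$ rotation on the left and a $z$ rotation on the right. Every solution of $s_2s_3=y$ therefore extends to a representative. Put $w=c_2^2c_3^2=(1-f)^2$. The identity $s_2^2+s_3^2=1-w+y^2$ shows that $w$ ranges over $[0,(1-|y|)^2]$.

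On $\mathcal U$, the Fisher kernel is spanned by

$$v=(s_3,\ s_2c_3,\ -c_2s_3,\ -s_2),\qquad |v|^2=2(1-w).$$

Since $Dw[v]=2c_2c_3(s_3^2-s_2^2)$, we obtain

$$
|\nabla_Zw|^2=\frac{2w(s_3^2-s_2^2)^2}{1-w}
=\frac{2(1-f)^2\,(f^2-y^2)\,[(2-f)^2-y^2]}{f(2-f)}. \tag{9}
$$

Up to a constant, the potential in (6) is $\Psi(w)=\varphi_\gamma(1+\sqrt w)+\varphi_\gamma(1-\sqrt w)$. Strict convexity of $\varphi_\gamma$ gives $\Psi'>0$. The flow closes on the scalar equation

$$\dot w=(1-2\mu)\,\eta^2\sigma^2\,\Psi'(w)\,|\nabla_Zw|^2.$$

Expression (9) is positive for $|y|<f<1$, which proves (a) and (b).

For $y=0$, it equals $2w(1-w)$. Near $w=1$, we have $\Psi'(w)\ge c/(1-w)$. Thus $\dot w$ stays bounded below by a positive constant, which proves (c). ∎

The flow of $v$ is an exact, analytically known gauge action whose tangents exhaust the Fisher kernel on $\mathcal U$. The failure therefore occurs in the faithful setting of [1].

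### C. Loss of the shot-noise rate

For each target, choose an initial representative with

$$f(z_0)=\max\{\tfrac12,|y|\}.$$

Its nonzero Fisher spectrum has condition number at most $4$.

**Theorem IV.3.** Consider the circuit (8) with $\gamma=0$ and this initialization. Fix $\kappa>0$ and $k\ge2$. There are $c,C>0$, independent of the target, such that the following hold for all sufficiently large $N$.

(a) Let $\mu=0$ and $N^{-1/3+\kappa}\le|y|\le\frac1{10}$. For every $CN\le t\le N^k$,

$$
\Pr\Big[L(\theta_t)\ge\frac{c}{N|y|}\Big]\ge c,\qquad
\mathbb E L(\theta_t)\le\frac{C\log^2N}{N|y|}. \tag{10}
$$

(b) For every target, the look-ahead update $\mu=1$ has $\mathbb EL(\theta_t)\le C/N$ for all $t\le N^k$. The same bound holds for $\mu=0$ if one suitably chosen parameter is frozen at its initial value.

Take $|y|=N^{-1/3+\kappa}$ in (10), with $\kappa<\frac13$. Separately, apply (10) with $\kappa=\frac1{12}$ and integrate over $N^{-1/4}\le|y|\le\frac1{10}$. For $\mu=0$ and $CN\le t\le N^k$, these two choices give

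$$
\sup_{O_*}\mathbb EL(\theta_t)\ge c'N^{-2/3-\kappa},\qquad
\int\mathbb EL(\theta_t)\,dO_*\ge c'\,\frac{\log N}{N}. \tag{11}
$$

The worst-case target in (11) depends on $N$. For a fixed small $y\ne0$, the penalty is the factor $1/|y|$ in (10).

### D. Arbitrary depth

Additional gates can make the initial gap large without preventing collapse. For $n\ge2$, apply

$$R_z(\beta_n)R_x(\alpha_n)\cdots R_z(\beta_1)R_x(\alpha_1)R_z(\beta_0)$$

to half of a Bell pair, with target $R_z(\beta)$. The torus

$$S=\Big\{\alpha_1=\dots=\alpha_n=0,\ \sum_j\beta_j=\beta \bmod 2\pi\Big\}$$

consists of minimizers.

**Proposition IV.4.** A uniformly random point of $S$ has expected gap at least $(n-\sqrt n)/2$, and it belongs to $\mathcal B$ almost surely.

Since $\mathcal B$ is open, collapse also occurs from nearby minimizers outside $S$.

## V. Conclusion and outlook

Exact horizontal projection eliminates cumulative gauge drift for all losses only when the redundancy is linear. Otherwise, the representative generically moves by a fixed amount in $\Theta(N)$ steps. For the infidelity, any such motion increases a spectral measure of noise amplification. An initial Fisher-gap certificate therefore cannot replace the uniform-gap hypothesis of [1], and on the four-gate circuit the drift changes the attainable error exponent.

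Our estimates stop just above the gap $N^{-1/3}$, where one noisy step becomes comparable to the distance over which the projector turns. We have not determined what happens below that scale. We also do not know whether other circuits force a worse exponent than $2/3$, or which gaps deep circuits select for generic targets.

## Appendix A: Proofs for the drift law

### 1. Estimates at the scale of the gap

Put $r=\sqrt2\rho$ and $J=Dr$, using the real Hilbert–Schmidt inner product. Then $F=J^{\mathsf T}J$, and the infidelity is $\frac14|r-r_*|^2$. Every derivative of $r$ is bounded on $\mathbb R^p$.

**Lemma A.1.** Let $z\in Z$ and $\ell=\sqrt{f(z)}$. On a ball $B(z,c\ell)$, we have $f\asymp\ell^2$, the nearest-point projection $\pi$ onto $Z$ is smooth, and

$$
\|D^jP\|\lesssim\ell^{-j},\qquad
\|D^jF^+\|\lesssim\ell^{-2-j},\qquad
\|D^{j+1}\pi\|\lesssim\ell^{-j}\qquad(j\ge0).
$$

The constants depend only on $j$ and the derivative bounds for $r$.

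*Proof.* The $d$th singular value $\sqrt f$ of $J$ is bounded and Lipschitz, which gives $f\asymp\ell^2$. Put $\Pi=JJ^+$. At constant rank, the differentiation formulas of [18] are

$$
\begin{aligned}
dP&=J^+dJ\,Q+(J^+dJ\,Q)^{\mathsf T},\\
d\Pi&=(I-\Pi)\,dJ\,J^++\big((I-\Pi)\,dJ\,J^+\big)^{\mathsf T},\\
dJ^+&=-J^+dJ\,J^++J^+J^{+\mathsf T}dJ^{\mathsf T}(I-\Pi)+Q\,dJ^{\mathsf T}J^{+\mathsf T}J^+.
\end{aligned}
$$

Each derivative costs at most one factor $\ell^{-1}$. Since $F^+=J^+J^{+\mathsf T}$, the first two bounds follow.

For the last bound, consider

$$\chi(x)=\ell^{-1}J(z)^+\big(r(z+\ell x)-r_*\big)\in\mathsf H_z.$$

It has $D\chi(0)=P(z)$ and uniformly bounded higher derivatives. By the implicit function theorem, its zero set in a fixed small ball is a connected graph over $\ker F(z)$, with uniform derivative bounds.

Along this graph, $\ker D\chi$ contains $\ker J$, and both have dimension $p-d$. So $r$ is constant on the graph, which is therefore the rescaled fiber. The graph has a tubular neighborhood with uniform bounds. Scaling back gives the claim. ∎

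### 2. One-step expansion

We work in either of two regimes.

- **(C)** The point $z$ ranges over a compact set of stable minima on which $\|MP\|\le\varrho<1$ for one fixed norm. Constants may depend on this set. For the infidelity, the Euclidean norm works on every compact subset of $Z$. For a general loss, the norm defined by $(F+\gamma P+Q)(z_0)$ works near $z_0$.

- **(F)** The loss is the infidelity, $\gamma=0$, and $f(z)\ge N^{-1/3+\kappa}$ for a fixed $\kappa>0$. Here $A=\frac\eta2I$ on $\mathsf H_z$, and $\varrho=|1-\eta/2|$. Constants are independent of $z$ and the target.

Put $\lambda=\log N$, and replace $\xi_t$ by zero whenever $|\xi_t|>\lambda N^{-1/2}$. By (3), this changes the first $N^k$ steps with probability smaller than every power of $1/N$. It changes the conditional moments by equally negligible amounts. We use the truncated process from now on.

Define

$$\delta=\lambda N^{-1/2}\ell^{-3},\qquad \zeta=-\eta W(z)\xi.$$

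Then $|\zeta|\lesssim\ell\delta$, and $\delta$ is polynomially small in both regimes. We say that $\theta$ is *in the tube* if $\theta=z+u$ with $z\in Z$, $u\in\mathsf H_z$, and $|u|\le C_1\ell\delta$ in the contracting norm. Its corrected position is

$$Y=z+q_z(u)=z+O(\ell\delta^2).$$

A superscript $+$ on an iterate denotes its next value.

**Lemma A.2.** For large $C_1$ and then large $N$, a step from the tube in either regime ends in the tube. It satisfies

$$
u^+=Mu+\zeta+O(\ell\delta^2),\qquad |z^+-z|+|Y^+-Y|\lesssim\ell\delta^2, \tag{A1}
$$

$$
\mathbb E[Y^+-Y\mid\text{past}]=V(z)/N+O(\ell\delta^3). \tag{A2}
$$

*Proof.* In regime (F), we have $r(\theta)-r_*=J(\theta)u+O(|u|^2)$. Therefore

$$F^+\nabla L=\tfrac12J^+(r-r_*)=\tfrac12u+O(|u|^2/\ell).$$

Together with Lemma A.1, this gives

$$\Delta=\Delta^0+O(\ell\delta^2),\qquad \Delta^0=-Au+\zeta.$$

In regime (C), the same formula is an ordinary Taylor expansion.

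The actual step $\Delta'=P(\theta+\mu\Delta)\Delta$ also equals $\Delta^0+O(\ell\delta^2)$. It is horizontal at $\theta+\mu\Delta$, so

$$
Q(z)\Delta'=Q(z)\big[P(\theta+\mu\Delta)-P(z)\big]\Delta'
=b_z(u+\mu\Delta^0,\Delta^0)+O(\ell\delta^3).
$$

The point $z+u+P(z)\Delta'$ projects to $z$, and $D\pi$ at that point equals $Q(z)+O(\delta)$. Hence

$$
z^+-z=b_z(u+\mu\Delta^0,\Delta^0)+O(\ell\delta^3). \tag{A3}
$$

This proves the estimates for $u^+$ and $z^+$. It also gives $\ell^+=\ell(1+O(\delta^2))$. Since $M$ contracts and $|\zeta|\lesssim\ell\delta$, the tube is preserved once $C_1$ is large.

Extend $q_z$ to $\mathbb R^p$ by precomposing with $P(z)$. Its coefficients are $O(\ell^{-1})$, and their derivatives along $Z$ are $O(\ell^{-2})$. In regime (F), this holds because $q_z(x)$ is a fixed multiple of $b_z(Px,Px)$. Consequently,

$$q_{z^+}(u^+)=q_z(Mu+\zeta)+O(\ell\delta^3).$$

By (4), $q_z(u)-q_z(Mu)=-b_z((I-\mu A)u,Au)$. This is exactly the part of (A3) that is quadratic in $u$. These terms cancel in $Y^+-Y$, leaving

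$$
Y^+-Y=q_z(\zeta)+\mu\,b_z(\zeta,\zeta)+\mathcal C_z(u,\zeta)+O(\ell\delta^3),
$$

where $\mathcal C_z$ is bilinear with norm $O(\ell^{-1})$. The bilinear term has negligible conditional mean. By (3), the quadratic terms have mean

$$V(z)/N+O(N^{-1}\ell^{-5}|u|)=V(z)/N+O(\ell\delta^3).$$

This proves (A2) and the remaining part of (A1). ∎

### 3. Proof of Theorem II.1

Stop the process when $z_t$ leaves a compact neighborhood of the trajectory segment on which regime (C) applies. Over $O(N)$ steps, the errors in (A2) sum to $O(\lambda^3N^{-1/2})$. The martingale part of $Y_t$ has variance $O(\lambda^4/N)$, so Doob's inequality makes it uniformly small in probability.

Also, $|\theta_t-z_t|+|Y_t-z_t|=o(1)$, and $V$ is Lipschitz on the stopping set. Grönwall's inequality proves the convergence and shows that the process is stopped with probability $o(1)$.

For the infidelity, choose the $e_i$ to be eigenvectors of $F$. They are eigenvectors of $A$ with eigenvalues $a_i=\eta f_i/[2(f_i+\gamma)]$. Summing (4) gives

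$$
q(e_i)+\mu\,b(e_i,e_i)=\frac{2\mu-1}{2-a_i}\,b(e_i,e_i).
$$

Differentiating $QF=0$ gives $DP[x]e_i=Q\,DF[x]e_i/f_i$. For $v\in\ker F=\ker J$, it follows that

$$
\langle v,b(e_i,e_i)\rangle
=\frac{\langle D^2r[e_i,v],Je_i\rangle}{f_i}
=\frac{\langle e_i,DF[v]e_i\rangle}{2f_i}.
$$

Substituting into (5), and using $2(2-a_i)(f_i+\gamma)=4\gamma+(4-\eta)f_i$, yields

$$
\langle v,V\rangle=(1-2\mu)\,\eta^2\sigma^2\sum_i\varphi_\gamma'(f_i)\,\langle e_i,DF[v]e_i\rangle.
$$

The sum is the derivative of $\sum_i\varphi_\gamma(f_i)$ along $v$, including at repeated eigenvalues. This proves (6). ∎

## Appendix B: Proofs for gap collapse and infidelity bounds

Throughout this appendix, $\gamma=0$. Put

$$\Lambda=1/\Phi,\qquad h=|\nabla_Z\log\Phi|,\qquad \Lambda_t=\Lambda(Y_t).$$

Then $f^2/d\le\Lambda\le f^2$. Lemma A.1 gives $\|D^j\Lambda\|\lesssim\ell^{4-j}$, and (6) gives $D\Lambda[V]=-(1-2\mu)\nu h^2$.

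In regime (F), Taylor expansion and Lemma A.2 yield $\Lambda_t=\Lambda(z_t)(1+O(\delta^2))$ and

$$
|\Lambda_{t+1}-\Lambda_t|\lesssim\frac{\lambda^2}{Nf}, \tag{B1}
$$

$$
\mathbb E[\Lambda_{t+1}-\Lambda_t\mid\text{past}]
=-\frac{(1-2\mu)\nu h^2}{N}+O\big(\lambda^3N^{-3/2}f^{-5/2}\big). \tag{B2}
$$

Here $f$ and $h$ are evaluated at $z_t$.

### 1. Proof of Theorem IV.1

We first show that there is $\Lambda_*>0$ such that

$$
h\ge1\quad\text{on }\{z\in Z:\Lambda(z)<\Lambda_*\}. \tag{B3}
$$

The argument is of the Łojasiewicz–Kurdyka type [19]. Regard the parameter torus as a compact algebraic set. Then $Z$, $\Phi$, and $h$ are semialgebraic.

If (B3) fails, a point with $f=0$ lies in the closure of $\{z\in Z:h<1\}$. The curve selection lemma states that a point in the closure of a semialgebraic set is the endpoint of a semialgebraic arc inside that set [20, Theorem 2.5.5]. Such an arc is piecewise smooth and has finite length. Since $h<1$ along it, $\log\Phi$ stays bounded. This contradicts $f\to0$ and proves (B3).

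Under (1), $\dot\Lambda=-\nu h^2$. The sets $\{z\in Z:\Lambda\ge\epsilon\}$ are compact in the torus, so a trajectory can cease to exist only by reaching zero gap. By (B3), a trajectory entering $\{\Lambda<\Lambda_*\}$ does so within a further time $\Lambda_*/\nu$. Thus $\mathcal B$ is exactly the set of points whose trajectories enter this open set. This proves (a) and (b).

For (c), assume $\kappa<1/5$. By Theorem II.1 and Lemma A.2, with probability tending to one there is a time $t_1=O(N)$ at which the process is in the tube with $\Lambda(z_{t_1})\le\Lambda_*-\epsilon$. Here $\epsilon>0$ is fixed.

From time $t_1$, stop when $f(z_t)\le\frac12N^{-1/5+\kappa}$ or $\Lambda(z_t)\ge\Lambda_*$. Before stopping, the error in (B2) is $o(1/N)$, so the drift is at most $-\nu/(2N)$. By (B1), the martingale part has variance $O(\lambda^4N^{-3/5})$ over $O(N)$ steps. With probability tending to one, therefore,

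$$\Lambda_t\le\Lambda_*-\epsilon-\frac{\nu(t-t_1)}{2N}+o(1)$$

up to the stopping time.

This excludes stopping at the upper boundary. Since $\Lambda_t>0$, it forces stopping at the lower boundary within $3\Lambda_*N/\nu$ further steps. Finally, $f(\theta_t)=f(z_t)(1+O(\delta))$. ∎

### 2. Proof of Theorem IV.3

For the four-gate circuit,

$$
\Phi=\frac14+\frac{2(1+w)}{(1-w)^2},\qquad
\frac{d\Phi}{dw}=\frac{2(3+w)}{(1-w)^3}.
$$

Since $\Phi\le3/f^2$ and $1-w\le2f$, we have $d\log\Phi/dw\ge1/(4f)$. Equation (9) then gives

$$
h^2\ge c/f\qquad\text{when }2|y|\le f\le\tfrac34. \tag{B4}
$$

The function $\Lambda$ increases with $f$. Its value at $f=\frac12$ lies in $(\frac15,\frac14)$, and its value at $f=\frac34$ exceeds $\frac13$.

**Trapping at small gap.** In case (a), the whole fiber has $f\ge|y|\ge N^{-1/3+\kappa}$. Regime (F) therefore applies at all times. In the range (B4), the error in (B2) is $o(1/(Nf))$, so the drift is at most $-c/(Nf)$.

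Set $m=N^\kappa/y^2$. By (B1),

$$m|\Lambda_{t+1}-\Lambda_t|\lesssim\lambda^2N^{-2\kappa}.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, in the range (B4) we obtain

$$
\mathbb E\big[e^{m(\Lambda_{t+1}-\Lambda_t)}\mid\text{past}\big]
\le1-\frac{m}{Nf}\big(c-C\lambda^4N^{-2\kappa}\big)
\le e^{-cm/(2N)}.
$$

If instead $f(z_t)<2|y|$, then $\Lambda_{t+1}\le5y^2$.

Let $t_*$ be the first time at which $f(z_t)>\frac34$. Induction gives

$$
\mathbb E\big[e^{m\Lambda_t}\mathbf 1_{t_*\ge t}\big]
\le e^{m/4-cmt/(2N)}+t\,e^{5my^2}. \tag{B5}
$$

On $\{t_*=t\}$, we have $\Lambda_t\ge\frac13$. Since $5y^2\le\frac14$, Markov's inequality gives

$$\Pr[t_*=t]\le(t+1)e^{-m/12}.$$

The sum of these probabilities over $t\le N^k$ is negligible.

For $t\ge N/c$, the first term in (B5) is at most one. Thus

$$\Pr[\Lambda_t\ge6y^2,\ t_*\ge t]\le(t+1)e^{-N^\kappa}.$$

Since $f^2\le3\Lambda$, we conclude that $f(z_t)\le5|y|$ with probability $1-o(1)$, uniformly for $N/c\le t\le N^k$.

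**Lower bound on the infidelity.** Condition on the past, and let $e$ be a unit eigenvector of $F(z_t)$ with eigenvalue $f$. The variable $\langle e,\zeta\rangle$ has negligible mean, variance comparable to $1/(Nf^2)$, and fourth moment $O(N^{-2}f^{-4})$.

The Paley–Zygmund inequality, applied to $\langle e,Mu+\zeta\rangle^2$, gives

$$|Mu+\zeta|\ge \frac{c}{\sqrt N\,f}$$

with conditional probability at least a positive constant. The error $\ell\delta^2$ in (A1) is of smaller order, so the same bound holds for $|u_{t+1}|$ with a smaller constant.

In the tube, $|r(\theta)-r_*|\ge\ell|u|-C|u|^2\ge\ell|u|/2$. Hence $L\ge f|u|^2/16$. Combining this with $f(z_t)\le5|y|$ proves the first inequality in (10).

**Upper bound on the infidelity.** For $\mu=0$,

$$J\Delta=-\tfrac\eta2\,\Pi(r-r_*)-\eta J^{+\mathsf T}\xi,\qquad (I-\Pi)(r-r_*)=O(|u|^2).$$

Taylor expansion of $r(\theta+\Delta)$ gives

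$$
|r(\theta_{t+1})-r_*|\le\varrho\,|r(\theta_t)-r_*|+C\ell^2\delta,\qquad
\ell^2\delta\le\frac{\lambda}{\sqrt{N|y|}}.
$$

Iterating proves the second inequality in (10). The truncation event contributes negligibly because $L\le1$.

**The two modified updates.** Suppose the gap stays above a fixed positive constant. Then (A1) gives

$$\mathbb E[|u_{t+1}|^2\mid\text{past}]\le\varrho^2|u_t|^2+C/N.$$

Since $L\le C|u|^2$, this implies $\mathbb EL=O(1/N)$. For part (b), it therefore suffices to bound the gap below up to time $N^k$, outside an event of negligible probability.

Consider $\mu=1$. If $|y|>\frac1{10}$, the whole fiber has gap greater than $\frac1{10}$. Otherwise, let $t_*$ be the first time at which $f(z_t)<\frac14$, and put $m=\sqrt N$.

For $\frac14\le f\le\frac34$, equations (B2) and (B4) give drift at least $c/N$. The preceding exponential estimate then yields

$$\mathbb E[e^{-m(\Lambda_{t+1}-\Lambda_t)}\mid\text{past}]\le1.$$

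For $f>\frac34$, we have $\Lambda_{t+1}\ge\frac13$. Consequently,

$$\mathbb E[e^{-m\Lambda_t}\mathbf 1_{t_*\ge t}]\le(t+1)e^{-m/5}.$$

On $\{t_*=t\}$, we have $\Lambda_t\le\frac1{10}$. Thus $\Pr[t_*\le N^k]$ is negligible.

Finally, consider freezing a parameter. By the Cauchy–Binet formula, the four triples of axes at $z_0$ have Gram determinants summing to $2(1-w)\ge\frac32$. One triple has determinant at least $\frac38$. Its Gram matrix has trace $3$, so its smallest eigenvalue is at least $\frac16$.

Freeze the parameter outside this triple. The remaining circuit has an isolated minimizer at $z_0$, so $z_t=z_0$ and the gap bound persists. ∎

### 3. Proof of Proposition IV.4

On $S$, the $z$ axes coincide. The $x$ axes lie in the equatorial plane at angles $\phi_j=\beta_j+\dots+\beta_n$, which are independent and uniform. With $\mathcal Z=\sum_{j=1}^ne^{2i\phi_j}$, the top Fisher eigenvalues are

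$$n+1,\qquad \frac{n+|\mathcal Z|}{2},\qquad \frac{n-|\mathcal Z|}{2}.$$

Since $\mathbb E|\mathcal Z|^2=n$, the expected gap is at least $(n-\sqrt n)/2$.

The isometry $\alpha\mapsto-\alpha$ conjugates the circuit by the Pauli $Z$ matrix. It preserves the target fiber and the Fisher spectrum, and it fixes $S$. At points of $S\cap\mathcal U$, the gradient $\nabla_Z\Phi$ therefore has no $\alpha$ components. Being tangent to the fiber, it is tangent to $S$.

On $S$, with $X=|\mathcal Z|^2$,

$$\Phi=\frac1{(n+1)^2}+\frac{8(n^2+X)}{(n^2-X)^2}.$$

This has positive derivative in $X$. The flow (1) is thus a time change of gradient ascent of $X$ on the flat torus $S$.

At a critical point of $X$, either $\mathcal Z=0$ or every $e^{2i\phi_j}$ equals $\pm\mathcal Z/|\mathcal Z|$. Unless $|\mathcal Z|=n$, some $j$ therefore satisfies

$$\partial_{\phi_j}^2X=8\big(1-\operatorname{Re}(\overline{\mathcal Z}e^{2i\phi_j})\big)>0.$$

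Every critical point other than a global maximum has an unstable direction.

Trajectories of an analytic gradient flow on a compact manifold converge to single critical points [21]. For a diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set [22]. Apply this to the time-one map of the gradient flow of $X$. Almost every trajectory has $|\mathcal Z|\to n$, and hence $f\to0$. ∎

## References

[1] Z. Chen, *Quantum natural gradient on quotient spaces*, arXiv:2608.29350. Theorem numbers refer to the August 2026 version with this title.

[2] J. Stokes, J. Izaac, N. Killoran, and G. Carleo, Quantum **4**, 269 (2020).

[3] Z. Chen, *Statistical symmetry release for equivariant quantum learning*, arXiv:2609.11470.

[4] G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991).

[5] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, *Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process*, COLT (2020).

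[6] Z. Li, T. Wang, and S. Arora, *What happens after SGD reaches zero loss? A mathematical framework*, arXiv:2110.06914.

[7] A. Shalova, A. Schlichting, and M. Peletier, *Singular-limit analysis of gradient descent with noise injection*, arXiv:2404.12293.

[8] X. Li, H. Wen, and K. Lyu, *Adam reduces a unique form of sharpness*, arXiv:2511.02773.

[9] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984).

[10] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, *Stochastic collapse*, arXiv:2306.04251.

[11] M. Larsson, *Langevin dynamics along the zero set of real-analytic potentials*, arXiv:2608.09840.

[12] G. Menon, A. J. Stromme, and A. Vacher, *On the implicit regularization of Langevin dynamics with projected noise*, arXiv:2602.12257.

[13] C. A. Klein and C.-H. Huang, IEEE Trans. Syst. Man Cybern. **13**, 245 (1983).

[14] T. Shamir and Y. Yomdin, IEEE Trans. Autom. Control **33**, 1004 (1988).

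[15] D. Gromoll and G. Walschap, *Metric Foliations and Curvature* (Birkhäuser, 2009).

[16] M. Fixman, J. Chem. Phys. **69**, 1527 (1978).

[17] M. Schuld, V. Bergholm, C. Gogolin, J. Izaac, and N. Killoran, Phys. Rev. A **99**, 032331 (2019).

[18] G. H. Golub and V. Pereyra, SIAM J. Numer. Anal. **10**, 413 (1973).

[19] K. Kurdyka, Ann. Inst. Fourier **48**, 769 (1998).

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

[21] P.-A. Absil, R. Mahony, and B. Andrews, SIAM J. Optim. **16**, 531 (2005).

[22] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, Math. Program. **176**, 311 (2019).
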